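# A Sharp Balance Threshold for Selecting One-Dimensional Regression Trees

Claude

*Autonomous unpublished manuscript*

**Abstract**

Mohlin (2018) studies regression trees whose smallest cell has at least $\rho$ times the probability of the largest, and proposes a sample integrated square error (SISE) for comparing them. This paper examines the tree that minimises SISE over that class. Suppose there is one predictor with a continuous positive density, a non-constant $C^1$ conditional mean, and location-scale noise with a positive Lipschitz scale and a finite fourth moment. Then there is a universal constant $\rho_c\in(3/5,1)$ such that the excess error is of exact order $n^{-2/3}$ in probability if $\rho>\rho_c$, and of exact order $1/\log n$ if $\rho<\rho_c$. More generally, the minimal penalty per cell is a Brownian constant $\lambda^*(\rho)$. It is asymptotic to $\log(1/\rho)$ as $\rho\to0$, and it exceeds one by a term of exact order $\sqrt{1-\rho}\,\log^{3/4}(1/(1-\rho))$ as $\rho\to1$. With ten or more independent uniform predictors, SISE minimisation attains no polynomial rate for any $\rho$.

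Keywords: Regression Trees; Regressogram; Model Selection; Minimal Penalty; Generic Chaining.
JEL codes: C14; C52.

## 1 Introduction

With one predictor, a regression tree chosen with knowledge of the distribution has excess error of order $n^{-2/3}$. Mohlin (2018) describes the locally adaptive cell widths of such a tree. He works with trees that are *balanced*: no cell has less than $\rho$ times the probability of another, where $\rho$ is a small constant. For an analyst who does not know the conditional mean he proposes the criterion SISE, a version of Mallows' $C_p$ with a separate variance estimate in each cell. This paper asks how much local adaptivity that criterion can support.

With one predictor, and under the regularity conditions of section 2, the answer is a sharp threshold $\rho_c$. For $\rho>\rho_c$, minimising SISE over all balanced trees gives the rate $n^{-2/3}$. For $\rho<\rho_c$ it selects about $n/\log n$ cells and gives the rate $1/\log n$. The threshold is the same for all distributions in the model, and it exceeds $3/5$. Thus the criterion fails even if the largest cell is only allowed to be $5/3$ times the smallest.

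SISE charges two local variances per cell. If it charges $\lambda$ instead, the transition occurs at a constant $\lambda^*(\rho)$, whose behaviour is determined below as $\rho\to0$ and as $\rho\to1$.

The closest earlier work concerns minimal penalties (Birgé and Massart 2007; see Arlot 2019 for a survey). For small families of models, such as regular partitions, $C_p$ is asymptotically optimal (Li 1987). The minimal penalty is then half the optimal one, also for heteroscedastic regressograms (Arlot and Massart 2009). A sufficiently large constant penalty works for the subtrees of a fixed tree (Gey and Nédélec 2005). For unrestricted split points the standard penalties carry a logarithmic factor (Lebarbier 2005), as do the recent oracle inequalities for optimal trees of Xu et al. (2026).

These results measure a family by counting its members, and counting does not distinguish balanced trees from unrestricted ones. For fixed $\rho<1$, each of the $k-1$ split points can still move across order $n/k$ observations. The results below show that a constant penalty nevertheless suffices, and they characterise the smallest one. To my knowledge this minimal penalty has not been determined for any $\rho<1$.

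The exponent $3/4$ is the one found by Leighton and Shor (1989) in grid matching. It also appears in the work of Ding and Wirth (2023) on the random field Ising model. The lower bound here adapts the multiscale triangle construction of that literature, and the upper bound uses the ellipsoid method of Talagrand (2014).

## 2 Model

### 2.1 Data

The training set consists of $n$ independent copies $(X^s,Y^s)$ of $(X,Y)$, where $X$ is uniform on $[0,1]^d$ and
$$Y=m(X)+\sigma(X)\varepsilon .$$
The functions $m$ and $\sigma$ are Lipschitz, and $\sigma>0$. The error $\varepsilon$ is independent of $X$, with $\mathbb E\varepsilon=0$, $\mathbb E\varepsilon^2=1$ and $\mathbb E\varepsilon^4<\infty$.

Except in section 5 and its proof, $d=1$. In that case any predictor with a continuous positive density on a compact interval is covered, by applying its distribution function.

### 2.2 Trees

A tree is identified with its partition $\mathcal C$. A cell $I$ has probability $|I|$ and contains $N(I)$ observations, whose responses have mean $\bar y(I)$ and unbiased sample variance $s^2(I)$. For $\rho\in(0,1]$, a tree is *feasible* if
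$$\min_{I\in\mathcal C}|I|\ge\rho\max_{I\in\mathcal C}|I|\qquad\text{and}\qquad\min_{I\in\mathcal C}N(I)\ge2 .$$
This is the class in definition 1 of Mohlin (2018), with $\rho=1$ also allowed.

### 2.3 Prediction Error and Selection

The prediction at $x\in I$ is $\hat y(x)=\bar y(I)$. The integrated squared error in excess of the irreducible noise is
$$\mathcal E(\mathcal C)=\int(\hat y(x)-m(x))^2dx .$$
For $\lambda>0$ let
$$SISE_\lambda(\mathcal C)=\frac1n\sum_{I\in\mathcal C}\big(N(I)-1+\lambda\big)s^2(I).$$
Mohlin's criterion is $SISE_2$. Let $\hat{\mathcal C}$ be any feasible minimiser of $SISE_\lambda$, and let $\hat k$ be its number of cells.

The notation $Z_n\asymp_p a_n$ means that $Z_n/a_n$ and $a_n/Z_n$ are both bounded in probability. The parameters $\rho$ and $\lambda$ are fixed as $n\to\infty$.

## 3 Results

### 3.1 Preliminary Results

Let $B$ be a standard Brownian motion, let $B(I)$ be its increment over an interval $I$, and put
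$$Q(I)=B(I)^2/|I| .$$
A *$\rho$-partition* of an interval divides it into intervals with lengths in $[\rho,1]$. For each $T$ such that $[0,T]$ has a $\rho$-partition, define
$$V_T(\rho,\lambda)=\max\sum_{I}\big(Q(I)-\lambda\big),$$
where the maximum is over these partitions.

**Lemma 1** *The limit*
$$\Phi(\rho,\lambda)=\lim_{T\to\infty}\frac{\mathbb EV_T(\rho,\lambda)}T=\sup_T\frac{\mathbb EV_T(\rho,\lambda)}T$$
*exists and is finite. It is strictly decreasing in $\lambda$, with a unique zero $\lambda^*(\rho)$. The function $\lambda^*$ is strictly decreasing on $(0,1]$, and $\lambda^*(1)=1$.*

Thus $\lambda^*(\rho)$ is the largest sum of squares per cell that a balanced partition can extract from pure noise in the long run.

### 3.2 The Minimal Penalty

**Theorem 1** *Let $d=1$ and $\rho\in(0,1]$.*

**(a)** *If $\lambda>\lambda^*(\rho)$, and $m$ is continuously differentiable and non-constant, then*
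$$\hat k\asymp_p n^{1/3},\qquad\mathcal E(\hat{\mathcal C})\asymp_p n^{-2/3}.$$

**(b)** *If $\lambda<\lambda^*(\rho)$, then*
$$\hat k\asymp_p\frac n{\log n},\qquad\mathcal E(\hat{\mathcal C})\asymp_p\frac1{\log n}.$$

In case (b) the criterion rewards refinement until the cells are as short as the largest gaps in the design. The logarithm comes from those gaps.

**Theorem 2** *The minimal penalty has the following properties.*

**(a)** *There are absolute constants $c,C>0$ such that, for all sufficiently small $\delta>0$,*
$$c\sqrt\delta\,\log^{3/4}(1/\delta)\le\lambda^*(1-\delta)-1\le C\sqrt\delta\,\log^{3/4}(1/\delta).$$

**(b)** *$\lambda^*(\rho)/\log(1/\rho)\to1$ as $\rho\to0$.*

**(c)** *$\lambda^*(\rho)>2$ for some $\rho>3/5$.*

### 3.3 *SISE*-Optimal Trees

Put $\rho_c=\sup\{\rho:\lambda^*(\rho)>2\}$. Theorem 2 gives $3/5<\rho_c<1$. Since $\lambda^*$ is strictly decreasing, theorem 1 has the following consequence.

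**Corollary 1** *Let $d=1$ and $\lambda=2$, and let $m$ be continuously differentiable and non-constant. Then*
$$\mathcal E(\hat{\mathcal C})\asymp_p\begin{cases}n^{-2/3}&\text{if }\rho>\rho_c,\\ 1/\log n&\text{if }\rho<\rho_c.\end{cases}$$

**Remark 1** *These results concern minimisation over the whole feasible class. Mohlin (2018) also suggests using SISE to prune a tree that has already been grown. That is a different search, and it is not analysed here.*

## 4 Discussion

Under a uniform design, the locally optimal width in equation (13) of Mohlin (2018) is proportional to $(\sigma(x)/|m'(x)|)^{2/3}$. Suppose that $\sigma/|m'|$ varies by a factor of at least $(5/3)^{3/2}\approx2.15$, as it does for $m(x)=e^x$ with constant variance. Then every $\rho$ that permits these widths lies below $\rho_c$. Once the class is wide enough to contain the locally optimal widths, SISE minimisation over it has error of order $1/\log n$. Theorem 1(a) supplies a remedy for the rate: replace the factor $N(I)+1$ by $N(I)-1+\lambda$, with $\lambda>\lambda^*(\rho)$.

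The exponent in theorem 2(a) can be understood informally as follows. If cell lengths may differ by a fraction $\delta$, each split point can move by about $\delta$ on its own, which gains about $\sqrt\delta$ per cell. A run of $L$ split points can also move together by about $L\delta$, with the same gain per cell. There are $J\approx\log(1/\delta)$ such scales, and they share one constraint. Their effects on a cell's length have random signs, so each scale can use $\delta/\sqrt J$ of the allowance. The total gain is $J(\delta/\sqrt J)^{1/2}=\sqrt\delta\,J^{3/4}$.

## 5 Several Predictors

For $d\ge2$ the cells are boxes produced by recursive axis-parallel splits. The benchmark rate is no longer $n^{-2/3}$: for a linear function of all $d$ predictors it is $n^{-2/(d+2)}$ (Tan et al. 2022). The failure of SISE persists. With enough predictors it occurs even when all cells must have equal probability.

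**Theorem 3** *Let $\lambda=2$, and suppose that $\rho<\rho_c$ or $d\ge10$. There is $c>0$ such that, with probability tending to one,*
$$\mathcal E(\hat{\mathcal C})\ge c(\log n)^{-5(d+2)/2}.$$

## 6 Conclusion

With one predictor, a balance constraint allows a constant penalty per cell to attain the rate $n^{-2/3}$, and the threshold for that constant is $\lambda^*(\rho)$. The penalty in SISE exceeds it only for nearly regular partitions. The numerical value of $\rho_c$, the behaviour at $\lambda=\lambda^*(\rho)$, and the case $\rho\ge\rho_c$ for $2\le d\le9$ are not determined here.

## 7 Appendix

Positive constants $c,C$ may change from line to line. They never depend on $n$ or $h$, and in section 7.3 they are absolute.

Two elementary facts are used repeatedly. The law of $Q$ is invariant under rescaling of time. Also, $\sup\{Q(I):I\subseteq[0,\ell],\,|I|\ge\rho\}$ has moments of all orders, being at most $4\max_{[0,\ell]}B^2/\rho$.

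### 7.1 Proofs: Preliminaries

**Proof of Lemma 1.** For $\rho=1$, $T$ is an integer and $\mathbb EV_T=T(1-\lambda)$. For $\rho<1$ put $r=\lceil1/(1-\rho)\rceil$. Every interval of length $\ell\ge r$ has a $\rho$-partition, into $\lceil\ell\rceil$ equal parts.

Covering $[0,T]$ by overlapping intervals of length two shows that $V_T/T$ is bounded in $L^2$. Concatenating partitions shows that $\mathbb EV_T$ is superadditive. For a fixed admissible $T_0$, write a large $T$ as a multiple of $T_0$ plus a remainder in $[r,r+T_0)$. This gives $\liminf\mathbb EV_T/T\ge\mathbb EV_{T_0}/T_0$, so the limit exists and equals the supremum.

A $\rho$-partition of $[0,T]$ has between $T$ and $T/\rho$ cells. Hence the difference quotients of $\Phi$ in $\lambda$ lie in $[-1/\rho,-1]$. Unit cells give $\Phi(\rho,1)\ge0$. The zero is therefore unique, and
$$\rho\,\Phi(\rho,1)\le\lambda^*(\rho)-1\le\Phi(\rho,1).\tag{1}$$

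Clearly $\lambda^*$ is non-increasing. For strictness it suffices to show that $\Phi(\rho',\lambda)>\Phi(\rho,\lambda)$ when $\rho'<\rho<1$. Let $H=2r+3$ and $I_0=[r+1,r+1+\rho']$. Let $g$ rise linearly from $0$ to $A$ on $I_0$ and be constant on either side. The event that $|B-g|\le1$ on $[0,H]$ has some probability $p>0$.

Take any $\rho$-partition of an interval containing $[0,H]$, with split points (or endpoints) $a\in[0,1]$ and $b\in[H-1,H]$. On this event, its cells between $a$ and $b$ have
$$\sum Q\le(A+2H/\rho)^2/\rho .$$
Replace them by $I_0$ and by $\rho$-partitions of the two remaining pieces. There are at most $H/\rho'$ new cells, and $Q(I_0)\ge(A-2)^2/\rho'$. For large $A$ the replacement increases $\sum(Q-\lambda)$ by at least one. Applying this in consecutive blocks of length $H$ gives $\Phi(\rho',\lambda)\ge\Phi(\rho,\lambda)+p/H$. ■

The supremum formula has a consequence that is used below. Suppose a random partition of a fixed interval has a fixed number $k$ of cells, with lengths in a fixed range $[\rho a,a]$. Then, by rescaling,
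$$\lambda^*(\rho)\ge\frac1k\,\mathbb E\sum_IQ(I).\tag{2}$$

### 7.2 Proofs: The Threshold

Write $e^s=\sigma(X^s)\varepsilon^s$, and let $\bar m(I)$ be the average of $m(X^s)$ over the observations in $I$. With sums over these observations, put
$$S(I)=\sum e^s,\qquad b(I)=\sum(m(X^s)-\bar m(I))^2,\qquad a(I)=\sum e^s(m(X^s)-\bar m(I)).$$
Minimising $SISE_\lambda$ is the same as minimising
$$\Delta(\mathcal C)=n\,SISE_\lambda(\mathcal C)-\sum_{s=1}^n(e^s)^2=\sum_{I\in\mathcal C}\Delta(I),$$
where
$$\Delta(I)=b(I)+2a(I)-\frac{S(I)^2}{N(I)}+\lambda s^2(I).\tag{3}$$
Its Brownian counterpart is
$$\Gamma(\mathcal C)=\sum_{I\in\mathcal C}\sigma^2(\inf I)\,\big(\lambda-Q(I)\big).$$
For $\rho_0\in(0,1]$, let $\mathcal P(h)$ be the set of partitions whose cells have lengths in $[\rho_0h,h]$ and contain at least two observations each. A supremum of non-negative terms over an empty set is zero.

**Lemma 2** *Let $1/n\le h\le1$. With suprema over $\mathcal C\in\mathcal P(h)$,*
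$$\mathbb E\sup\sum_I\frac{S(I)^2}{N(I)}\le\frac Ch,\qquad\mathbb E\sup\sum_I|I|\frac{S(I)^2}{N(I)^2}\le\frac C{nh},\qquad\mathbb E\sup\sum_I|a(I)|\le C\sqrt{nh}.\tag{4}$$
*If also $nh^3\le1$, the sample can be coupled with a Brownian motion so that*
$$\mathbb E\sup|\Delta(\mathcal C)-\Gamma(\mathcal C)|\le\frac Ch\Big((nh)^{-1/8}+(nh^3)^{1/2}\Big).\tag{5}$$

**Proof of Lemma 2.** Put $\nu=nh$. Every cell lies in one of the $O(1/h)$ windows $[jh,(j+2)h]\cap[0,1]$, and a window contains a bounded number of cells of any one partition. It therefore suffices to work in one window $W$. Fix $z\in W$. Suprema below are over intervals $I\subseteq W$ with $|I|\ge\rho_0h$ and $N(I)\ge2$.

*Moments.* Given the design, a sum over $I$ is a difference of two partial sums of independent terms. Doob's inequality gives
$$\begin{aligned}\mathbb E\sup S(I)^2&\le C\nu,&\mathbb E\sup\Big(\sum_{X^s\in I}\big((e^s)^2-\sigma^2(X^s)\big)\Big)^2&\le C\nu,\\ \mathbb E\sup a(I)^2&\le C\nu h^2,&\mathbb E\sup\Big(S(I)-\sigma(z)\sum_{X^s\in I}\varepsilon^s\Big)^2&\le C\nu h^2.\end{aligned}\tag{6}$$
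The bound on $a(I)$ uses $a(I)=\sum e^s(m(X^s)-m(z))-(\bar m(I)-m(z))S(I)$.

Let $G$ be the event that $|N(I)-n|I||\le\rho_0\nu^{3/4}/2$ for all intervals $I\subseteq W$. Bernstein's inequality on a grid of mesh $1/n$ gives $\Pr(G^c)\le C\exp(-c\sqrt\nu)$. On $G$, the counts under consideration lie in $[\rho_0\nu/2,3\nu]$.

The quantities $S^2/N$, $S^2/N^2$ and $|\Delta(I)|$ are always at most $C\sum_{X^s\in W}(1+(e^s)^2)$, which has second moment $O(\nu^2)$. By the Cauchy–Schwarz inequality, $G^c$ contributes $O(1/\nu)$ to their expected suprema, and likewise to that of $Q$. Together with (6), this proves (4).

*Coupling.* Divide $[0,1]$ into $\lceil n/\sqrt\nu\rceil$ equal pieces. Each has expected count $\mu\asymp\sqrt\nu$, and $W$ meets $O(\sqrt\nu)$ of them. Let $N_j$ be the count in piece $j$.

Given the design, Skorokhod's embedding represents the sum of the $\varepsilon^s$ in piece $j$ as $\beta_j(\tau_j)$, independently across $j$. Here $\beta_j$ is a Brownian motion, and the stopping time $\tau_j$ is a sum of $N_j$ i.i.d. variables with mean one and finite variance. Let $B$ have increment $\beta_j(\mu)/\sqrt n$ on piece $j$, and complete it with independent Brownian bridges.

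Given the design, the differences $\beta_j(\tau_j)-\beta_j(\mu)$ are independent and centred. Their unconditional second moments are $\mathbb E|\tau_j-\mu|\le C\sqrt\mu$. Their partial sums across $W$ therefore have maximum with second moment $O(\sqrt\nu\sqrt\mu)=O(\nu^{3/4})$.

Within one piece, the largest fluctuation of the error sum, or of $\sqrt nB$, has fourth moment $O(\mu^2)$. The maximum over the pieces meeting $W$ thus has second moment $O((\sqrt\nu\mu^2)^{1/2})=O(\nu^{3/4})$. Hence
$$\mathbb E\sup\Big(\sum_{X^s\in I}\varepsilon^s-\sqrt nB(I)\Big)^2\le C\nu^{3/4}.\tag{7}$$

*Comparison.* On $G$ we have $N(I)/(n|I|)=1+O(\nu^{-1/4})$. By (6) and (7),
$$1_G\sup\left|\frac{S(I)}{\sqrt{N(I)}}-\sigma(z)\frac{B(I)}{\sqrt{|I|}}\right|$$
has $L^2$ norm $O(\nu^{-1/8}+h)$. The same bound follows for the $L^1$ norm of $1_G\sup|S^2/N-\sigma^2(z)Q|$.

On $G$ we also have $b(I)\le Cnh^3$. The identity
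$$(N-1)s^2=b+2a+\sum(e^s)^2-S^2/N$$
and (6) then give $\mathbb E1_G\sup|s^2-\sigma^2(z)|\le C(\nu^{-1/2}+h)$. Insert these bounds in (3), and note that $|\sigma^2(z)-\sigma^2(\inf I)|\le Ch$ and $h\le(nh^3)^{1/2}$. Summing over windows proves (5). ■

**Lemma 3** **(a)** *If $\lambda>\lambda^*(\rho)$, there is $\rho_0<\rho$ with the following property. For all small $h$, with probability at least $1-Ch$, every partition of $[0,1]$ with lengths in $[\rho_0h,h]$ has $\Gamma\ge c/h$.*

**(b)** *If $\lambda<\lambda^*(\rho)$, there is $T$ with the following property. For $h=1/(TJ)$ and all large integers $J$, with probability at least $1-Ch$, some partition of $[0,1]$ with lengths in $[\rho h,h]$ has $\Gamma\le-c/h$.*

**Proof of Lemma 3.** Rescale $[0,1]$ to $[0,1/h]$.

**(a)** We may assume $\rho<1$. Indeed, if $\rho=1$ then theorem 2(a), which is proved independently below, allows us to decrease $\rho$ slightly.

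Let $r$ be as in lemma 1, let $\rho_0\in[\rho/2,\rho)$, and consider a $\rho_0$-partition. A point $z$ at distance at least $r+1$ from the ends can be made a split point as follows. Remove the cells between the last split point at or before $z-r$ and the first at or after $z+r$. Then insert $\rho$-partitions on each side of $z$.

The total of $\lambda+Q$ over removed and inserted cells is at most
$$R_z=\frac{8(r+1)}\rho\sup\{\lambda+Q(I):I\subseteq[z-r-1,z+r+1],\ |I|\ge\rho/2\}.$$
The law of $R_z$ does not depend on $z$, $h$ or $\rho_0$. Since $\mathbb EV_T\le T\Phi$ and $\Phi(\rho,\lambda)<0$, we can fix $T>2r+2$ with
$$-\sigma_{\min}^2\,\mathbb EV_T(\rho,\lambda)>\sigma_{\max}^2\,\mathbb ER_z .$$
By compactness and continuity of $B$, $V_T(\rho_0,\lambda)\downarrow V_T(\rho,\lambda)$ as $\rho_0\uparrow\rho$. Fix $\rho_0$ so that the inequality also holds with $\rho_0$ in place of $\rho$.

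Let $J=\lfloor1/(hT)\rfloor-1$, and make $T,2T,\dots,JT$ split points. This gives, for every partition under consideration,
$$\Gamma(\mathcal C)\ge-\sum_{j=0}^{J-1}\sigma^2(jTh)V^{(j)}-\sigma_{\max}^2\sum_{j=1}^JR_{jT}-D .$$
The $V^{(j)}$ are independent copies of $V_T(\rho_0,\lambda)$. The term $D\ge0$ bounds, uniformly in $\mathcal C$, the contribution of the last piece and the effect of freezing $\sigma^2$ on each block. The last piece has length at most $2T$, and freezing changes each weight by $O(h)$, so $\mathbb ED\le C$.

The first two terms on the right have total mean at least $c/h$. Each is a sum of independent variables and has variance $O(1/h)$. The inequalities of Chebyshev and Markov finish the proof.

**(b)** Choose $T$ with $\mathbb EV_T(\rho,\lambda)>0$, and use a maximising partition in each of the $J$ blocks. Then $\Gamma\le-\sum_j\sigma^2(jTh)V^{(j)}+D$, where now the $V^{(j)}$ are independent copies of $V_T(\rho,\lambda)$, and $\mathbb ED\le C$. Conclude as in (a). ■

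**Proof of Theorem 1.** The largest spacing of a uniform sample is $(1+o_p(1))(\log n)/n$. Hence, with probability tending to one, every feasible tree has a cell of length at least
$$h_{\min}=\frac{\log n}{5n}.$$
For $\mathcal C\in\mathcal P(h)$ and $x\in I$ we have $\hat y(x)-m(x)=S(I)/N(I)+O(h)$. Therefore
$$\frac12\sum_I|I|\frac{S(I)^2}{N(I)^2}-Ch^2\le\mathcal E(\mathcal C)\le2\sum_I|I|\frac{S(I)^2}{N(I)^2}+Ch^2.\tag{8}$$

**(a)** Take $\rho_0$ from lemma 3(a), and put $h_j=(\rho_0/\rho)^j$. A feasible tree whose longest cell has length in $(h_{j+1},h_j]$ belongs to $\mathcal P(h_j)$. The regular partition with $\lceil n^{1/3}\rceil$ cells is feasible with probability tending to one. By (5) it has $\Delta=O_p(n^{1/3})$, so
$$\Delta(\hat{\mathcal C})\le O_p(n^{1/3}).\tag{9}$$

*Short cells.* Let $h_{\min}\le h_j\le\eta n^{-1/3}$, with $\eta<1$. By lemma 3(a), (5) and Markov's inequality, all trees in $\mathcal P(h_j)$ have $\Delta\ge c/h_j$, except with probability
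$$C\big((nh_j)^{-1/8}+(nh_j^3)^{1/2}\big).$$
This statement concerns the sample alone, so different couplings may be used for different $j$. The exceptional probabilities sum to at most $C((\log n)^{-1/8}+\eta^{3/2})$. Outside these events, all such trees have $\Delta\ge cn^{1/3}/\eta$.

*Long cells.* Choose an interval $I_0$ on which $|m'|\ge\kappa>0$, and let $\mathcal C\in\mathcal P(h)$. At most two non-empty pieces $I\cap I_0$ are shorter than $\min(\rho_0h,|I_0|/4)$. So pieces of length at least $ch$ cover half of $I_0$.

On a piece of length $\ell$, any constant differs from $m$ by at least $\kappa\ell/6$ throughout the first third or throughout the last third. Consequently
$$\mathcal E(\mathcal C)\ge ch^2.\tag{10}$$
The empirical distribution function has uniform error $O_p(n^{-1/2})$. Hence the same argument shows that, with probability tending to one, $\sum_Ib(I)\ge cnh^2$ for all $h\ge n^{-1/3}$ and all $\mathcal C\in\mathcal P(h)$.

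On that event, (3), (4) and Markov's inequality show that all trees in $\mathcal P(h_j)$ have $\Delta\ge cnh_j^2$, except with probability $C(nh_j^3)^{-1/2}$. Over $h_j\ge Kn^{-1/3}$, with $K>1$, these probabilities sum to at most $CK^{-3/2}$. Outside these events, all such trees have $\Delta\ge cK^2n^{1/3}$.

Take $\eta$ small and $K$ large, and compare with (9). The longest cell of $\hat{\mathcal C}$ has length $\asymp_pn^{-1/3}$, so $\hat k\asymp_pn^{1/3}$. The lower bound on $\mathcal E$ is (10). The upper bound follows from (8) and the second bound in (4), summed over $h_j\ge\eta n^{-1/3}$.

**(b)** In lemma 3(b) choose $h\sim A(\log n)/n$. Take $A$ so large that, with probability tending to one, every interval of length $\rho h$ contains two observations. By (5), with probability tending to one,
$$\Delta(\hat{\mathcal C})\le-cn/\log n .$$

Now take $\rho_0=\rho/2$ and $h_j=2^{-j}\ge h_{\min}$. Summing the third bound in (4) over $j$ shows that $\sum_{I\in\hat{\mathcal C}}|a(I)|=O_p(\sqrt n)$. Since $b$ and $s^2$ are non-negative, (3) gives
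$$\sum_{I\in\hat{\mathcal C}}\frac{S(I)^2}{N(I)}\ge\frac{cn}{\log n}\tag{11}$$
with probability tending to one.

By the first bound in (4), the probability that (11) holds for some tree in some $\mathcal P(h_j)$ with $h_j\ge K(\log n)/n$ is at most $C/K$. The longest cell therefore has length $\asymp_p(\log n)/n$, and $\hat k\asymp_pn/\log n$.

For fixed $K$, with probability tending to one every interval of length at most $K(\log n)/n$ contains at most $C_K\log n$ observations. Every cell has $|I|\ge\rho h_{\min}$, so $|I|/N(I)\ge c_K/n$ for cells of that size. Now (8) and (11) give the lower bound on $\mathcal E$. The upper bound follows from (8) and the second bound in (4), summed over $h_j\ge h_{\min}$. ■

### 7.3 Proofs: Size of the Minimal Penalty

#### 7.3.1 Nearly Regular Partitions

Two results of Talagrand (2014, sections 2.2 and 4.1) are needed. An *admissible sequence* on a set $U$ is a sequence of successively finer partitions $\mathcal A_l$, with $\#\mathcal A_0=1$ and $\#\mathcal A_l\le2^{2^l}$. Let $A_l(u)$ be the part containing $u$. For a metric $D$ put
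$$\gamma_\alpha(U,D)=\inf_{(\mathcal A_l)}\sup_{u\in U}\sum_{l\ge0}2^{l/\alpha}\operatorname{diam}_DA_l(u).$$

*Chaining with two metrics.* If a centred process satisfies
$$\Pr(|F_u-F_v|\ge x)\le2\exp\left(-\min\left\{\frac{x^2}{D_2(u,v)^2},\frac x{D_1(u,v)}\right\}\right)$$
for all $u,v$ and $x>0$, then $\mathbb E\sup_{u,v}|F_u-F_v|\le C(\gamma_1(U,D_1)+\gamma_2(U,D_2))$.

*Ellipsoid theorem, special case.* An ellipsoid in a Hilbert space whose $j$th semi-axis is at most $K/j$ has an admissible sequence with
$$\sup_u\sum_l\big(2^l\operatorname{diam}A_l(u)\big)^2\le CK^2 .$$

**Proof of Theorem 2(a), upper bound.** Let $\rho=1-\delta\ge1/2$ and $L=\lceil1/\delta\rceil$. Let $U$ consist of the vectors $u=(u_0,\dots,u_L)$ with $u_0\in[0,1]$ and $u_i-u_{i-1}\in[-\delta,0]$. Put
$$I_i(u)=[i-1+u_{i-1},\,i+u_i],\qquad F_u=\sum_{i=1}^L\big(Q(I_i(u))-1\big).$$

In a $\rho$-partition, between $L$ and $L+4$ cells start in a given half-open block of length $L$. After translation, the first $L$ of them are $I_1(u),\dots,I_L(u)$ for some $u\in U$. The others lie within distance two of the end of the block. Hence
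$$\Phi(\rho,1)\le\frac{\mathbb E\sup_uF_u+C}L.\tag{12}$$

Let $E_u:\mathbb R^L\to L^2(\mathbb R_+)$ be the isometry sending the $i$th basis vector to $\phi_i^u=1_{I_i(u)}/\sqrt{|I_i(u)|}$. Let $P_u=E_uE_u^*$. Since lengths lie in $[1/2,1]$,
$$\|\phi_i^u-\phi_i^v\|^2\le C(|u_{i-1}-v_{i-1}|+|u_i-v_i|).$$
Almost every point lies in the support of at most two of the functions $\phi_i^u-\phi_i^v$. Using $P_u-P_v=(E_u-E_v)E_u^*+E_v(E_u-E_v)^*$, we obtain
$$\|P_u-P_v\|_{HS}\le C\|u-v\|_1^{1/2},\qquad\|P_u-P_v\|_{op}\le C\|u-v\|_\infty^{1/2}.$$
The difference $F_u-F_v$ has the law of $\sum_j\mu_j(g_j^2-1)$, where the $\mu_j$ are the eigenvalues of $P_u-P_v$ and the $g_j$ are independent standard normals. Bernstein's inequality gives the chaining hypothesis with $D_2=C\|u-v\|_1^{1/2}$ and $D_1=C\|u-v\|_\infty^{1/2}$.

Let $l_0=\lceil\log_2(L+1)\rceil$. In any norm on $\mathbb R^{L+1}$, the volume bound for covering numbers has the following consequence. An admissible sequence with diameters $O(2^{-l_0})$ at level $l_0$ can be continued with diameters at most
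$$C2^{-l_0}\exp(-c2^{l-l_0}),\qquad l>l_0.\tag{13}$$

As functions of $i/L$, the elements of $U$ are uniformly bounded and uniformly Lipschitz. Their covering number in supremum norm at radius $x$ is therefore at most $\exp(C/x)$. This gives an admissible sequence with diameters $O(2^{-l})$ for $l\le l_0$. With (13), it follows that $\gamma_1(U,D_1)\le C\sqrt L$.

Next use the norm $\|u\|^2=(L+1)^{-1}\sum u_i^2$. The set $U$ lies in the ellipsoid
$$\|u\|^2+L\sum_i(u_i-u_{i-1})^2\le C .$$
Relative to $\|\cdot\|$, this quadratic form has eigenvalues
$$1+4L(L+1)\sin^2\frac{\pi j}{2(L+1)}\ge c(1+j)^2,\qquad0\le j\le L,$$
so the ellipsoid theorem applies. By Hölder's inequality its admissible sequence satisfies
$$\sum_{l\le l_0}\big(2^l\operatorname{diam}A_l(u)\big)^{1/2}\le C(l_0+1)^{3/4}.$$
Continue the sequence by (13). Since $\|u\|_1\le(L+1)\|u\|$, this gives $\gamma_2(U,D_2)\le C\sqrt L\log^{3/4}L$.

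Thus $\mathbb E\sup_uF_u\le C\sqrt L\log^{3/4}L$. Now apply (12) and (1). ■

**Lemma 4** *Let $L=4^J$ with $J\ge1$, and let $\beta_1,\dots,\beta_{L-1}$ be independent two-sided Brownian motions. Then*
$$\mathbb E\sup\Big\{\sum_{i=1}^{L-1}\beta_i(u_i):u_0=u_L=0,\ |u_i-u_{i-1}|\le1\Big\}\ge cLJ^{3/4}.$$

**Proof of Lemma 4.** Divide $[0,L]$ into quarters repeatedly, obtaining $J$ generations of intervals with lengths $4^J,\dots,4$. For each such interval $I$, let $t_I(x)$ be the distance from $x$ to the complement of $I$. This tent function satisfies $\sum_it_I(i)=|I|^2/4$. Put $\alpha=1/(4\sqrt J)$.

Given signs $\omega=(\omega_I)$, build $u^\omega$ from zero, one generation at a time. When $I$ is reached, the function built so far is linear on $I$. Call $I$ *active* if the absolute slope there is at most $1-\alpha$, and in that case add $\alpha\omega_It_I$. Descendants of inactive intervals are inactive, and $u^\omega$ satisfies the constraints.

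Compare the two Gaussian processes
$$F_\omega=\sum_i\beta_i(u_i^\omega),\qquad G_\omega=\frac{\sqrt\alpha}3\sum_{I\text{ active}}|I|\,g(I,\omega_{\le I}).$$
Here $\omega_{\le I}$ lists the signs of $I$ and its ancestors, and the variables $g$ are independent standard normals.

For two sign arrays $\omega,\omega'$, let $\mathcal D$ be the set of active intervals at which they differ while agreeing at all strict ancestors. Only these intervals and their descendants contribute to the differences. The intervals in $\mathcal D$ have disjoint interiors, and the tents of the strict descendants of $I$ have total sum at most $|I|^2/12$. Hence
$$\mathbb E(F_\omega-F_{\omega'})^2=\|u^\omega-u^{\omega'}\|_1\ge2\alpha\sum_{I\in\mathcal D}\Big(\frac{|I|^2}4-\frac{|I|^2}{12}\Big)=\frac\alpha3\sum_{I\in\mathcal D}|I|^2,$$
whereas
$$\mathbb E(G_\omega-G_{\omega'})^2\le2\cdot\frac\alpha9\cdot\frac43\sum_{I\in\mathcal D}|I|^2 .$$
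The Sudakov–Fernique inequality gives $\mathbb E\max F\ge\mathbb E\max G$.

For $G$, choose the signs from the root downwards, each time taking the larger of the two available normals. That maximum has conditional mean $1/\sqrt\pi$, and the signs along a line of descent are independent and fair. Until it is stopped, the slope along a line of descent is therefore a simple random walk with step $\alpha$. By Kolmogorov's inequality, a given interval is inactive with probability at most $J\alpha^2/(1-\alpha)^2\le1/9$. Each generation has total length $L$, so
$$\mathbb E\max G\ge\frac{\sqrt\alpha}3\cdot\frac1{\sqrt\pi}\cdot\frac89\,LJ=cLJ^{3/4}.\qquad■$$

**Proof of Theorem 2(a), lower bound.** Let $\eta=\delta/(2-\delta)$, so that $\rho=(1-\eta)/(1+\eta)$. Let $L=4^J$ be the largest power of four not exceeding $\eta^{-1/2}/4$, and put $w=L\eta\le\sqrt\eta/4$. Split $[0,L]$ at the points $i+u_i$, where $u_0=u_L=0$ and $|u_i-u_{i-1}|\le\eta$. Then $|u_i|\le w$.

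Define
$$\theta_i=B(i-w)-B(i-1+w),\qquad\beta_i(u)=B(i+u)-B(i)\quad(|u|\le w).$$
These variables and processes are mutually independent. The $i$th cell $I$ satisfies $Q(I)\ge2\theta_iB(I)-\theta_i^2(1+\eta)$. Summing over cells gives
$$\mathbb E\sup_u\sum_IQ(I)\ge L(1-2w)(1-\eta)+2\,\mathbb E\sup_u\sum_{i=1}^{L-1}(\theta_i-\theta_{i+1})\beta_i(u_i).$$

By symmetry of each $\beta_i$, the coefficients $\theta_i-\theta_{i+1}$ may be replaced by their absolute values. By Jensen's inequality, replacing these by their common mean, which is at least $c$, can only decrease the expectation. Lemma 4, Brownian scaling and (2) now give
$$\lambda^*(\rho)\ge1-C\sqrt\eta+c\sqrt\eta\,J^{3/4}.$$
Since $\eta\asymp\delta$ and $J\asymp\log(1/\delta)$, the claim follows for small $\delta$. ■

#### 7.3.2 Very Unequal Cells

**Proof of Theorem 2(b).** For the lower bound, divide $[0,T]$, with $T$ an integer, into $2T$ blocks of length $1/2$. In each block consider $\lfloor1/(2\rho)\rfloor-2$ disjoint intervals of length $\rho$, at distance at least $\rho$ from its ends, and choose the one with the largest $Q$. The expected value of this maximum is $(2+o(1))\log(1/\rho)$. The chosen intervals and the gaps around them form a $\rho$-partition with $4T+1$ cells. Apply (2) and let $T\to\infty$.

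For the upper bound let $J=\lfloor\log_2(1/\rho)\rfloor$. The *type* of a cell $I$ consists of the integer $j\in[0,J]$ with $2^{-j-1}<|I|\le2^{-j}$, and the half-open dyadic interval of length $2^{-j}$ containing its left endpoint.

Consider $k$ consecutive cells starting at zero. Given the type of cell $i$ and the scale $j_{i+1}$, there are at most $2\cdot2^{(j_{i+1}-j_i)_+}$ types for cell $i+1$. Two consecutive exponents $(j_{i+1}-j_i)_+$ sum to at most $J$. The number of type sequences is therefore at most $e^{kH}$, where
$$H=\tfrac12\log(1/\rho)+\log(2J+2).$$

For a fixed type sequence, let $F$ be the supremum of $(\sum Q)^{1/2}$ over partitions of that type. Bounding each cell separately gives $\mathbb EF^2\le Ck$. Moreover, $F$ is a supremum of standard normal variables $\int\phi\,dB$, with $\phi$ a step function of unit norm. Gaussian concentration gives
$$\Pr(F>\sqrt{Ck}+x)\le e^{-x^2/2}.$$
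Put $\bar\lambda=(\sqrt C+\sqrt{2H+2})^2$. By a union bound, except with probability $e^{-k}$, all such partitions with $k$ cells have $\sum Q\le k\bar\lambda$.

Summing over $k\ge T$ shows that $\Pr(V_T(\rho,\bar\lambda)>0)\to0$. Since $V_T/T$ is bounded in $L^2$, it follows that $\Phi(\rho,\bar\lambda)\le0$. Hence $\lambda^*(\rho)\le\bar\lambda=(1+o(1))\log(1/\rho)$. ■

#### 7.3.3 An Explicit Bound

**Proof of Theorem 2(c).** Divide the half-line into alternating *cores* of length $1-v$ and *windows* of length $v$. Let $\theta_i$ be the increment of $B$ over core $i$, and let $\zeta_i=\operatorname{sign}(\theta_i-\theta_{i+1})$. In the window between cores $i$ and $i+1$, split where $\zeta_iB$ is largest. All cell lengths lie in $[1-v,1+v]$.

The cell $I$ containing core $i$ has
$$B(I)=\theta_i+\zeta_iA-\zeta_{i-1}A',\qquad|I|=1-v+\tau+\tau'.$$
The pairs $(A,\tau)$ and $(A',\tau')$ are independent of each other and of the cores. Each has the law of the maximum of a Brownian motion on $[0,v]$ and its location. For the second pair this follows by time reversal.

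The joint density of such a pair is $a\,e^{-a^2/(2t)}/(\pi t^{3/2}\sqrt{v-t})$ for $a>0$ and $0<t<v$ (Karatzas and Shreve 1991, section 2.8). Hence
$$\mathbb E\tau=\frac v2,\quad\mathbb EA=\sqrt{\frac{2v}\pi},\quad\mathbb EA^2=v,\quad\mathbb E[A\tau]=\frac{2v}3\mathbb EA,\quad\mathbb E[A^2\tau]=\frac{3v}4\mathbb EA^2 .$$
Also
$$\mathbb E[\theta_i\zeta_i]=-\mathbb E[\theta_i\zeta_{i-1}]=\sqrt{(1-v)/\pi},\qquad\mathbb E[\zeta_i\zeta_{i-1}]=-\tfrac13 .$$
The last equality holds because three independent identically distributed normals are in monotone order with probability $1/3$.

Since $1/|I|\ge2-|I|$, expanding $B(I)^2(2-|I|)$ gives
$$\mathbb EQ(I)\ge1-v+2v\Big(1-\frac v4\Big)+\frac{4\sqrt{2v(1-v)}}\pi\Big(1-\frac v6\Big)+\frac{4v}{3\pi}\Big(1-\frac v3\Big).$$
At $v=1/4$ the right side equals
$$\frac34+\frac{15}{32}+\frac{23\sqrt6}{24\pi}+\frac{11}{36\pi}>2.06 .$$
By continuity it exceeds two for some $v<1/4$, and then $\rho=(1-v)/(1+v)>3/5$.

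Apply (2) to $k$ consecutive cells, with the two outer endpoints fixed at window midpoints, and let $k\to\infty$. ■

### 7.4 Proofs: Several Predictors

**Proof of Theorem 3.** In this proof $B(I)$ denotes the Gaussian white-noise measure of a box, and $Q(I)=B(I)^2/|I|$. Identity (3) is unchanged.

*A finite family of trees.* There is a finite family $\mathcal F$ of trees on the unit cube, with all cell volumes in a common range $[\rho a,a]$, such that
$$\mathbb E\max_{\mathcal C\in\mathcal F}\sum_{I\in\mathcal C}(Q(I)-2)>0.\tag{14}$$

If $\rho<\rho_c$, choose $T$ with $\mathbb EV_T(\rho,2)>0$. By continuity and monotone convergence, finitely many $\rho$-partitions already give a positive expected maximum. Rescale them and use them along the first axis.

If $d\ge10$, use the bisections along the first ten axes. Bisection $j$ has $\sum Q=Z_0^2+Z_j^2$, where $Z_0,\dots,Z_{10}$ are independent standard normals. Choose the first $j\in\{1,\dots,9\}$ with $|Z_j|>3/2$, and choose $j=10$ if there is none. We have $\Pr(|Z|\le3/2)^9<0.28$ and $\mathbb E[Z^2\mid|Z|>3/2]>3.9$. The chosen square therefore has mean greater than $0.72\cdot3.9+0.28>3$, which proves (14).

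*A tree with a small criterion.* Divide $[0,1]^d$ into $M^d$ equal cubes, where $M=\lfloor(n/\log^2n)^{1/d}\rfloor$, and place a copy of $\mathcal F$ in each. By Bernstein's inequality, with probability tending to one all cells of the common refinements have counts equal to $1+o(1)$ times their expectations. Condition on such a design.

For a cube with centre $z$, consider the minimum of $\sum_I\Delta(I)/\sigma^2(z)$ over its copy of $\mathcal F$. These minima are independent across cubes, and have bounded second moments because $\mathbb E\varepsilon^4<\infty$. In (3), the terms $b(I)$, $a(I)$ and $s^2(I)-\sigma^2(z)$ tend to zero in probability, at a rate that is the same for all cubes. By the central limit theorem the minima converge in law, uniformly, to minus the maximum in (14). Their means converge as well.

Choose a minimising tree in each cube. The result is a feasible tree, so Chebyshev's inequality gives
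$$\Delta(\hat{\mathcal C})\le-cn/\log^2n\tag{15}$$
with probability tending to one.

*From the criterion to the error.* The residual sum of squares is at most $n\,SISE_2$. Therefore (15) implies
$$2\sum_se^s\big(\hat y(X^s)-m(X^s)\big)\ge cn/\log^2n .$$
With probability tending to one, $\sum_s(e^s)^2\le Cn$. Put $t_I=\sup_{x\in I}|\bar y(I)-m(x)|$. The Cauchy–Schwarz inequality gives
$$\sum_{I\in\hat{\mathcal C}}N(I)t_I^2\ge cn/\log^4n .$$

With probability tending to one, every box satisfies $N(I)\le C(n|I|+\log n)$. This follows from Bernstein's inequality and a union bound over boxes on a grid of mesh $1/n$. A feasible tree has at most $n/2$ cells, so its cells have $n|I|\ge2\rho$. Thus $N(I)\le Cn|I|\log n$, and for some $c_0>0$,
$$\sum_{I\in\hat{\mathcal C}}|I|t_I^2\ge c_0/\log^5n.\tag{16}$$

Shrink $I$ by the factor $\min(1,ct_I)$ about a point of its closure where $t_I$ is attained. Since $m$ is Lipschitz, $|\bar y(I)-m|\ge t_I/2$ on the smaller box. Hence
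$$\int_I(\hat y-m)^2\ge c|I|\,t_I^2\min(1,t_I)^d .$$
Cells with $t_I^2\ge c_0/(2\log^5n)$ contribute at least $c_0/(2\log^5n)$ to the sum in (16). Summing the last display over these cells gives $\mathcal E(\hat{\mathcal C})\ge c(\log n)^{-5-5d/2}$. ■
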